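# Serving Every Risk Budget with One Score in Dynamic Treatment Regimens

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a single treatment decision, one score ranks patients correctly for every budget on adverse risk, and the budget only sets the cutoff. With several decisions, current methods fit a new dynamic treatment regimen for each budget on the cumulative risk. We determine how much benefit is lost when one score per stage must serve all budgets. For $T$ stages, one score per stage can always retain a fraction $2^{1-T}$ of the optimal gain at every budget, and no fixed number of scores can guarantee more. Suppose the regimens must also be nested, so that a tighter budget never escalates a recommendation. The best guaranteed fraction is then $1$ for one stage, $1/2$ for two stages and $0$ for three or more. The best guaranteed additive losses are $0$, $1/4$ and $1/e$ of the unconstrained gain. For three or more stages we characterize all attainable guarantee profiles. When every aggressive treatment adds the same risk, the best fraction for nested regimens is $(1+o(1))\log\log T/\log T$.

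**Keywords:** Benefit-risk tradeoff; Indexability; Lagrange function; Multistage decision-making; Treatment prioritization.

## 1. Introduction

A dynamic treatment regimen (DTR) chooses each treatment from the patient's accumulated history. When intensive therapy causes adverse effects, it is natural to maximize the expected reward subject to a budget on the expected cumulative risk. Liu et al. (2023) call this the cumulative benefit-risk (CBR) problem and solve it by searching over a Lagrange multiplier. The budget is seldom agreed in advance. Their diabetes application considers four limits on weight gain and fits a separate regimen for each.

For one decision, refitting is unnecessary. The optimal rule treats the patients whose ratio of added benefit to added risk exceeds a cutoff, and only the cutoff depends on the budget (Luedtke and van der Laan 2016; Wang, Fu, and Zeng 2018). A guideline can publish one score and let each health system choose its cutoff. The rules are also nested: a tighter budget never moves a patient to the riskier treatment. Methods that evaluate a score across all budgets rest on this structure (Imai and Li 2023; Yadlowsky et al. 2025).

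For several decisions, existing methods solve the problem at a given budget (Liu et al. 2023; Sakaguchi 2025) or compute value functions for all tradeoff weights (Lizotte, Bowling, and Murphy 2012). Nesting of the *optimal* rules is known in the bandit literature as indexability. It holds for certain stopping problems (Gittins 1979) and under other sufficient conditions (Niño-Mora 2001), and it fails in general (Whittle 1988). Approximation guarantees and counterexamples for index policies concern a fixed capacity in each period (Guha, Munagala, and Shi 2010; Ghosh et al. 2022). Nested solutions for growing budgets have been studied in static combinatorial problems (Hartline and Sharp 2006; Bernstein et al. 2022). To our knowledge, the loss from using one score for all cumulative risk budgets has not been bounded.

The difficulty comes from delayed effects. The value of an early treatment depends on which later treatments the budget allows, so the optimal early decision can reverse many times as the budget grows.

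This work makes three contributions. First, we construct one score per stage that retains a fraction $2^{1-T}$ of the optimal gain at every budget. We prove that linear rules in any fixed number of scores cannot guarantee more. Second, we find the exact cost of nesting. Two stages allow one half of the gain. With three stages no positive fraction can be guaranteed, and the best worst-case strategy assigns each patient in advance to a single budget. Third, we find the sharp rate at which the guarantee deteriorates with the spread of the treatment risks. All results concern the population problem, so the impossibility results apply to every estimator and sample size.

Section 2 formulates the problem and constructs the scores. Section 3 states the guarantees, and Section 4 discusses their limits. Proofs are in the Appendix.

## 2. Method

### 2.1. Problem Setup and Assumptions

At stage $t=1,\dots,T$, a patient with history $H_t$ receives $A_t\in\{-1,+1\}$, where $+1$ is the aggressive treatment. The history includes all earlier histories and treatments. The reward $Y$ and the cumulative risk $R$ are bounded. A regimen $\mathcal D$ consists of measurable rules $\mathcal D_t(H_t)\in\{-1,+1\}$, and $E^{\mathcal D}$ denotes expectation when it is followed. The regimen $\mathcal D^0$ always gives $-1$.

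**Assumption 1.** The stable unit treatment value, no unmeasured confounding and positivity conditions hold (Liu et al. 2023, Assumptions 1–3).

We fix versions of the conditional laws given $(H_t,A_t)$. Let $\beta_t(h)$ be the increase in expected reward from giving $+1$ instead of $-1$ at history $h$, when $-1$ is given afterwards. Let $\delta_t(h)$ be the corresponding increase in risk. These are the blip functions of Robins (2004). Telescoping over stages gives

$$
\begin{aligned}
y(\mathcal D)&:=E^{\mathcal D}[Y]-E^{\mathcal D^0}[Y]=E^{\mathcal D}\sum_{t=1}^T\beta_t(H_t)\mathbb I(A_t=1),\\
r(\mathcal D)&:=E^{\mathcal D}[R]-E^{\mathcal D^0}[R]=E^{\mathcal D}\sum_{t=1}^T\delta_t(H_t)\mathbb I(A_t=1).
\end{aligned}\tag{1}
$$

We call $y$ the gain and $r$ the risk. Their quotient is the efficacy ratio used by Liu et al. (2023). Any bounded blips can occur, since we may define $Y$ and $R$ to be the sums in (1). We write $y_t^{\mathcal D}(h)$ and $r_t^{\mathcal D}(h)$ for the expected sums from stage $t$ onward, starting at $H_t=h$.

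**Assumption 2.** The aggressive treatment adds risk: $\delta_t(h)>0$ for all $t$ and $h$.

**Assumption 3.** The baseline history contains a uniform lottery number $U$, independent of all other covariates and potential outcomes.

We split $U$ into independent uniform variables $U_0,U_1,U_2$. Assumptions 1–3 are in force throughout. The optimal gains with and without a budget are

$$
F(\tau)=\sup\{y(\mathcal D):r(\mathcal D)\le\tau\},\qquad F^*=\sup_{\mathcal D}y(\mathcal D).
$$

We exclude the trivial case $F^*=0$.

### 2.2. Score Systems

Fix an arbitrary finite list of budgets $0<\tau_1<\dots<\tau_J$. A *system* is a sequence of regimens $\mathcal D^1,\dots,\mathcal D^J$. It is *feasible* if $r(\mathcal D^j)\le\tau_j$ for every $j$. It is a *$d$-score system* if

$$
\mathcal D_t^j(h)=+1\iff \alpha_{tj}^\top f_t(h)>c_{tj},\tag{2}
$$

where the measurable scores $f_t(h)\in\mathbb R^d$ do not depend on $j$. The scores, coefficients and cutoffs may be chosen with full knowledge of the distribution.

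A system is *nested* if $\mathcal D^1_t(h)\le\dots\le\mathcal D^J_t(h)$ for all $t$ and $h$. Equivalently, it has one score per stage, unit coefficients, and a common cutoff that decreases with the budget. To see this, take $f_t(h)=-\min\{j:\mathcal D_t^j(h)=1\}$ and $c_{tj}=-j-1/2$. Here and below, $\min\emptyset=J+1$.

Finite lists lose little generality. The lottery gives $F(\lambda\tau)\ge\lambda F(\tau)$ for $0<\lambda\le1$, so a fine list covers any compact interval of positive budgets with arbitrarily small relative loss.

Nesting can be costly in a simple two-stage problem. Suppose that early treatment has gain $1/2$ and risk $1$. Late treatment has risk $10$, and it has gain $1$ if there was no early treatment and gain $0$ otherwise. Then $F(1)=1/2$ and $F(10)=1$. If a nested feasible system treats a proportion $p$ early at budget $1$, its two gains are at most $p/2+(1-p)/10$ and $1-p/2$. It cannot retain more than $9/13$ of the optimal gain at both budgets.

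### 2.3. Constructing One Score per Stage

The construction starts from optimal regimens that are ordered at every history. The first lemma is a conditional version of the monotonicity in Lemma 1 of Liu et al. (2023).

**Lemma 1.** There are regimens $\pi^1,\dots,\pi^J$, using the lottery only through $U_0$, with $r(\pi^j)\le\tau_j$ and $y(\pi^j)=F(\tau_j)$, such that $y_t^j(h):=y_t^{\pi^j}(h)$ and $r_t^j(h):=r_t^{\pi^j}(h)$ are nonnegative and nondecreasing in $j$ for all $t$ and $h$. In particular, $\pi_T^j(h)$ is nondecreasing in $j$.

For a history $h$ at stage $t$, let $S(h)$ be the set of indices $i$ for which every earlier treatment in $h$ agrees with $\pi^i$. Define

$$
m(h,a)=\min\{i\in S(h):\pi_t^i(h)=a\}.
$$

At budget $\tau_j$, call treatment $a$ *licensed* at $h$ if $m(h,a)\le j$. Call $h$ licensed if at least one treatment is licensed there. Every baseline history is licensed, and a licensed treatment leads to licensed histories.

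**Lemma 2.** Fix $j$, and let $\mathcal D$ choose a licensed treatment at every licensed history. At such a history, let $i$ and $\ell$ be the smallest and largest elements of $S(h)\cap\{1,\dots,j\}$. Then $y_t^{\mathcal D}(h)\ge y_t^i(h)$ and $r_t^{\mathcal D}(h)\le r_t^\ell(h)$. In particular, $r(\mathcal D)\le\tau_j$.

Thus any choice among licensed treatments respects the budget. We use the score and cutoff

$$
f_t(h)=\begin{cases}m(h,-1),&m(h,+1)<m(h,-1),\\-m(h,+1),&\text{otherwise,}\end{cases}
\qquad c_{tj}=-b_t\left(j+\tfrac12\right),\tag{3}
$$

with $b_t\in\{-1,+1\}$ and $b_T=+1$. At a licensed history, $f_t>-j-1/2$ exactly when $+1$ is licensed, and $f_t>j+1/2$ exactly when $-1$ is not. So the rule gives $b_t$ when it is licensed and the other treatment otherwise. For each budget, we choose the vector $b$ with the largest gain.

### 2.4. Backward Algorithm for Nested Systems

For a given distribution, the Lagrange function over nested systems can be maximized in one backward pass. Fix weights $w_j\ge0$ and multipliers $\kappa_j\ge0$. Set $W_{T+1}=0$, and for integers $0\le l\le u\le J$ let

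$$
\begin{aligned}
W_t(h;l,u)=\max_{l\le c\le u}\Big\{&E[W_{t+1}(H_{t+1};l,c)\mid h,-1]+E[W_{t+1}(H_{t+1};c,u)\mid h,+1]\\
&+\sum_{j=c+1}^u w_j\{\beta_t(h)-\kappa_j\delta_t(h)\}\Big\}.
\end{aligned}
$$

**Lemma 3.** The maximum of $\sum_jw_j\{y(\mathcal D^j)-\kappa_jr(\mathcal D^j)\}$ over nested systems is $E[W_1(H_1;0,J)]$.

## 3. Theoretical Results

The first theorem gives the exact guarantee for score systems.

**Theorem 1.** Let $T\ge1$.

(a) For every problem and list of budgets, the one-score system (3) is feasible and satisfies $y(\mathcal D^j)\ge2^{1-T}F(\tau_j)$ for all $j$.

(b) If all $\beta_t\ge0$, a nested feasible system attains the same bound.

(c) For every $d\ge1$ and $\theta>2^{1-T}$, there are a problem with all $\beta_t\ge0$ and a list of budgets such that every feasible $d$-score system has $y(\mathcal D^j)<\theta F(\tau_j)$ for some $j$.

Each added stage therefore halves the guarantee. Part (c) covers linear rules in any $d$ features, even when their coefficients are refitted at every budget.

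The cutoffs in (3) need not move monotonically with the budget. To describe what happens when they must, let $\phi:[0,1]\to[0,1]$ be continuous and nondecreasing, with $\phi(0)=0$. Call the profile $\phi$ *attainable in $T$ stages* if every $T$-stage problem and list of budgets admit a nested feasible system with

$$
y(\mathcal D^j)\ge F^*\phi\{F(\tau_j)/F^*\},\qquad j=1,\dots,J.
$$

**Theorem 2.**

(a) For every $T\ge3$, $\phi$ is attainable if and only if

$$
\int_{(0,1]}\frac{d\phi(g)}{g}\le1.\tag{4}
$$

(b) For $T=2$, a convex $\phi$ is attainable if and only if

$$
\frac{\phi(g)}g+\phi(1)-\phi(g)\le1\quad\text{for all }g\in(0,1].\tag{5}
$$

**Corollary 1.** The best guarantees for nested feasible systems, over all problems and lists of budgets, are as follows.

| Guarantee for all $j$ | $T=1$ | $T=2$ | $T\ge3$ |
|---|---|---|---|
| Largest $\theta$ with $y(\mathcal D^j)\ge\theta F(\tau_j)$ | $1$ | $1/2$ | $0$ |
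| Smallest $\epsilon$ with $y(\mathcal D^j)\ge F(\tau_j)-\epsilon F^*$ | $0$ | $1/4$ | $1/e$ |

For $T\ge3$ and lists of length $J$, the largest $\theta$ is exactly $1/J$.

Sufficiency of (4) follows by assigning each patient at random to one budget. This device and conditions like (4) are familiar from one-way trading and lookback calibration (El-Yaniv et al. 2001; Dawid et al. 2011). The same calculation gives $1/e$ in robust pricing (Bergemann and Schlag 2008). The new content is that three binary decisions make the device unimprovable, whereas two do not. The three-stage example has one negative blip: the first aggressive treatment is harmful unless a later one follows it.

The examples behind Theorem 2 involve very unequal risks. We measure their spread by

$$
\rho=\frac{\sum_{t=1}^T\sup_h\delta_t(h)}{\min_t\inf_h\delta_t(h)}.
$$

**Theorem 3.**

(a) If $\rho\le k^k$ for a positive integer $k$, every list of budgets has a nested feasible system with $y(\mathcal D^j)\ge F(\tau_j)/k$ for all $j$.

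(b) Fix $T\ge3$. The largest fraction that nested feasible systems guarantee over problems with $\rho\le x$ is $(1+o(1))\log\log x/\log x$ as $x\to\infty$.

(c) Over problems in which all $\delta_t(h)$ equal one constant, this fraction is $(1+o(1))\log\log T/\log T$ as $T\to\infty$.

Part (a) does not restrict the signs of the benefits, the transition laws or the range of the budgets. With equal risks, it guarantees one half of the gain for up to 4 stages and one third for up to 27. Its proof combines an optimal stopping argument in the spirit of Gittins (1979) with the random choice of a size class, as in Awerbuch et al. (1994).

In each construction, the lottery selects among finitely many nonrandomized systems. Dvoretzky, Wald, and Wolfowitz (1951) showed that, on an atomless probability space, a randomized choice among finitely many options can be replaced by a nonrandomized one that preserves finitely many given expectations. The lottery can therefore be removed when the baseline covariates are atomless. The impossibility results hold with or without it.

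## 4. Discussion

The single-stage practice of publishing one score and adjusting its cutoff extends to $T$ stages, with an exact worst-case guarantee of $2^{1-T}$. From three stages on, no positive fraction can be guaranteed if every cutoff must fall as the budget grows. Nonnegative benefits or a bounded spread of risks restore a positive guarantee.

These are worst-case statements, and a particular trial may lose much less. Lemma 3 gives a way to examine a fitted model, but we have not studied the resulting estimation error. We have also not characterized nonconvex profiles for two stages, or the guarantee for general $d$-score systems as a function of $J$ or $\rho$. Budgets for several adverse events, which are only partially ordered, are a further open case.

## Appendix: Proofs

### A.1. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $V_t(h,\kappa)$ and $Q_t(h,a,\kappa)$ be the optimal value and Q-functions for the stage rewards $(\beta_t-\kappa\delta_t)\mathbb I(a=1)$. They are convex and uniformly Lipschitz in $\kappa$, and $V_t\ge0$.

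Among the treatments maximizing $Q_t$, let $\underline\pi^\kappa$ choose one with the largest right derivative in $\kappa$. Let $\overline\pi^\kappa$ choose one with the smallest left derivative. Backward induction and dominated convergence give

$$
r_t^{\underline\pi^\kappa}(h)=-\partial_\kappa^+V_t(h,\kappa)\le-\partial_\kappa^-V_t(h,\kappa)=r_t^{\overline\pi^\kappa}(h).
$$

Let $\kappa_j$ minimize $E[V_1(H_1,\kappa)]+\kappa\tau_j$ over $\kappa\ge0$. A minimizer exists because $\tau_j>0$, and $\kappa_j$ is nonincreasing in $j$.

If $\kappa_j=0$, then $r(\underline\pi^0)\le\tau_j$, and we set $\pi^j=\underline\pi^0$. Otherwise $r(\underline\pi^{\kappa_j})\le\tau_j\le r(\overline\pi^{\kappa_j})$. In that case let $\pi^j$ follow $\overline\pi^{\kappa_j}$ when $U_0<\eta_j$ and $\underline\pi^{\kappa_j}$ otherwise, with $\eta_j$ chosen so that $r(\pi^j)=\tau_j$. In both cases weak duality gives $y(\pi^j)=F(\tau_j)$.

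Each $\pi^j$ is optimal for $\kappa_j$ at every history. For $i<j$, it follows that

$$
\kappa_j(r_t^j-r_t^i)\le y_t^j-y_t^i\le\kappa_i(r_t^j-r_t^i).
$$

If $\kappa_i>\kappa_j$, this gives $r_t^i\le r_t^j$. If $\kappa_i=\kappa_j$, the same holds because either $\pi^i=\pi^j$ or $\eta_i<\eta_j$. The left inequality then gives $y_t^i\le y_t^j$. Also $y_t^j\ge\kappa_jr_t^j\ge0$. The last claim follows from $r_T^j=\delta_T\mathbb I(\pi_T^j=1)$ and Assumption 2. ∎

*Proof of Lemma 2.* Use backward induction, with all values zero at stage $T+1$. Let $a=\mathcal D_t(h)$. Let $i'$ and $\ell'$ be the smallest and largest indices in $S(h)\cap\{1,\dots,j\}$ whose regimens choose $a$ at $h$. These are the extreme indices at every history following $(h,a)$. Since $\pi^{i'}$ and $\pi^{\ell'}$ both choose $a$, the induction hypothesis and Lemma 1 give

$$
y_t^{\mathcal D}(h)\ge y_t^{i'}(h)\ge y_t^i(h),\qquad r_t^{\mathcal D}(h)\le r_t^{\ell'}(h)\le r_t^\ell(h).
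$$

At baseline $\ell=j$, so $r(\mathcal D)\le r(\pi^j)\le\tau_j$. ∎

*Proof of Lemma 3.* We show by backward induction that $W_t(h;l,u)$ is the maximum of $\sum_{l<j\le u}w_j(y_t^{\mathcal D^j}-\kappa_jr_t^{\mathcal D^j})(h)$ over nested systems. At $h$, a nested system gives $-1$ to the indices in $(l,c]$ and $+1$ to those in $(c,u]$, for some $c$. The histories following the two treatments are disjoint, so the two continuations can be optimized separately. This is the stated recursion. It is attained by treating exactly when $j$ exceeds the smallest maximizing $c$. ∎

### A.2. Proof of Theorem 1

*Part (a).* Fix $j$. By Lemma 2, every vector $b$ gives risk at most $\tau_j$. Let $\bar y_t(h)$ be the remaining gain, averaged over independent uniform signs $b_t,\dots,b_{T-1}$. Put $\theta_t=2^{t-T}$. With $i$ and $\ell$ as in Lemma 2, we claim that at every licensed history

$$
\bar y_t(h)\ge(1-\theta_t)y_t^i(h)+\theta_ty_t^\ell(h).\tag{6}
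$$

At stage $T$, Lemma 1 shows that $+1$ is licensed exactly when $\pi_T^\ell(h)=+1$. The rule thus agrees with $\pi_T^\ell$, and (6) holds.

Let $t<T$ and $a=\pi_t^\ell(h)$, which is licensed. If $b_t=a$, the rule chooses $a$. The extreme indices at the next history are then $\ell$ and some $i'\ge i$, and both of their regimens choose $a$ at $h$. By induction, the average gain is at least

$$
(1-\theta_{t+1})y_t^{i'}(h)+\theta_{t+1}y_t^\ell(h)\ge(1-\theta_{t+1})y_t^{i}(h)+\theta_{t+1}y_t^\ell(h).
$$

If $b_t=-a$, Lemma 2 gives gain at least $y_t^i(h)$. Averaging the two cases proves (6).

At baseline $\ell=j$ and $y_1^i\ge0$. The average gain is therefore at least $2^{1-T}F(\tau_j)$, and the best $b$ does at least as well.

*Part (b).* Draw uniform signs $b_1,\dots,b_{T-1}$ for each patient from $U_1$, and keep $b_T=+1$. Give $+1$ exactly when $b_t=+1$ and $m(h,+1)\le j$. This system is nested.

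At a licensed history, the rule chooses either a licensed treatment or an unlicensed $-1$. In the second case it never treats again, so the remaining risk is zero. The induction in Lemma 2 therefore still gives feasibility. The induction for (6) now gives $\bar y_t(h)\ge\theta_ty_t^\ell(h)$. Indeed, when $b_t=a$ the rule chooses $a$, and otherwise the remaining gain is nonnegative.

*Part (c).* The case $T=1$ is trivial, so let $T\ge2$ and $\Lambda\ge2$. The baseline covariates $X_1,\dots,X_J$ are independent and uniform on $\{-1,+1\}^{T-1}$. The only later covariate is an independent $Z$, uniform on $\{1,\dots,J\}$ and observed just before stage $T$. Set $\beta_t=0$ and $\delta_t=1/T$ for $t<T$, and

$$
\beta_T=J\Lambda^Z\,\mathbb I\{(A_1,\dots,A_{T-1})=X_Z\},\qquad\delta_T=J\Lambda^{2Z},\qquad\tau_j=2\Lambda^{2j}.
$$

Following $X_j$ and then treating when $Z=j$ shows that $F(\tau_j)\ge\Lambda^j$.

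Let $\bar A^j$ be the first $T-1$ treatments under a feasible $\mathcal D^j$. Patients with $Z<j$ contribute at most $\sum_{z<j}\Lambda^z\le2\Lambda^{j-1}$ to its gain. Patients with $Z>j$ have $\beta_T/\delta_T\le\Lambda^{-j-1}$, so they contribute at most $2\Lambda^{j-1}$. Hence

$$
y(\mathcal D^j)/F(\tau_j)\le P(\bar A^j=X_j)+4/\Lambda.\tag{7}
$$

For fixed $t$, the $J$ inequalities in (2) have at most $(J+1)^d$ truth patterns as the score ranges over $\mathbb R^d$. To see this, choose one point for each pattern and raise all cutoffs slightly. The points then lie in distinct open cells of an arrangement of at most $J$ hyperplanes, and there are at most $\sum_{s\le d}\binom Js\le(J+1)^d$ cells.

A patient has fewer than $2^T$ possible histories before stage $T$, and the patterns there determine $(\bar A^1,\dots,\bar A^J)$. This vector thus lies in a nonrandom set $\mathcal V$ of size at most $(J+1)^{d2^T}$. For fixed $v\in\mathcal V$, the indicators $\mathbb I(v_j=X_j)$ are independent with mean $2^{1-T}$. Hoeffding's lemma and the sub-Gaussian maximal inequality give

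$$
\frac1J\sum_jP(\bar A^j=X_j)\le E\max_{v\in\mathcal V}\frac1J\sum_j\mathbb I(v_j=X_j)\le2^{1-T}+\sqrt{\frac{d2^T\log(J+1)}{2J}}.
$$

For large $J$ and $\Lambda$, the right side of (7) is below $\theta$ for some $j$. ∎

### A.3. Three Problems That Resist Nesting

Fix $k\ge2$ and $0=g_0<g_1<\dots<g_k=1$. Put $M=\max_{1\le i<k}g_{i+1}/g_i$, and take an integer $\Lambda\ge\max(2,M)$. The budgets are $\tau_j=3\Lambda^j$ for $j=1,\dots,k$. In each problem below, $U$ is the only baseline variable, and $\beta_t=0$ and $\delta_t=1$ unless stated otherwise.

- **Problem A** ($T=k=2$). Set $(\beta_1,\delta_1)=(g_1,\Lambda)$. After $A_1=-1$, set $(\beta_2,\delta_2)=(1,\Lambda^2)$.
- **Problem B** ($T\ge3$). Set $\beta_1=-k$. After $A_1=+1$, a uniform $Z\in\{1,\dots,k\}$ is observed and $\beta_2=k$. After $(A_1,A_2)=(+1,-1)$, set $\beta_3=k+k(g_Z-g_{Z-1})$ and $\delta_3=k\Lambda^Z$.
- **Problem C** ($T\ge k+\Lambda^k$). If the first aggressive treatment occurs at a stage $i\le k$, then the $\Lambda^i$th aggressive treatment has benefit $g_i$.

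**Lemma 4.** In each problem, $F^*=1$ and $F(\tau_j)\ge g_j$. With $1/g_{k+1}:=0$, every nested feasible system satisfies

$$
\sum_{j=1}^k\Big(\frac1{g_j}-\frac1{g_{j+1}}\Big)y(\mathcal D^j)\le1+\frac{3kM}\Lambda.\tag{8}
$$

*Proof.* In A and C, gain $g_j$ is available at risk $\Lambda^j$. In B, treat at stage 1, then give $(A_2,A_3)=(-1,+1)$ if $Z\le j$ and $(+1,-1)$ otherwise, and give $-1$ afterwards. The gain is $g_j$, and the risk is at most $2+\sum_{z\le j}\Lambda^z\le3\Lambda^j$.

We next define indices $\zeta_j(u)\in\{0,\dots,k\}$ with two properties. Given $U=u$, the gain of $\mathcal D^j$ is at most $g_{\zeta_j}$. If that gain is positive, the conditional risk is at least $\Lambda^{\zeta_j}$.

In A and C, let $\zeta_j$ be the minimum of $k$ and the stage of the first aggressive treatment, which is infinite if there is none. Both properties are immediate.

In B, let $\zeta_j$ be the largest $z$ with $\mathcal D_2^j(u,+1,z)=-1$, or $0$ if there is none. A patient untreated at stage 1 has gain zero. For a treated patient, the value $Z=z$ contributes to the conditional gain

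$$
0\ \text{ if }A_2=+1,\qquad g_z-g_{z-1}\ \text{ if }(A_2,A_3)=(-1,+1),\qquad-1\ \text{ if }(A_2,A_3)=(-1,-1).
$$

The gain is thus at most $g_{\zeta_j}$. If it is positive, then $\zeta_j\ge1$ and the third case never occurs. So $Z=\zeta_j$ is treated at stage 3, which contributes risk $\Lambda^{\zeta_j}$.

These two properties hold for arbitrary regimens, so $F^*=1$. Nesting gives $\zeta_1\ge\dots\ge\zeta_k$ in all three problems.

Let $I=\min\{j:\zeta_j\le j\}$. If $\zeta_j\le j$, then $I\le j$ and $\zeta_j\le\zeta_I\le I$, so the conditional gain is at most $g_I$. If $\zeta_j>j$, the conditional gain is at most the conditional risk times $g_{\zeta_j}\Lambda^{-\zeta_j}\le g_j\Lambda^{-j}M/\Lambda$. Feasibility now gives

$$
y(\mathcal D^j)\le E[g_I\mathbb I(I\le j)]+3g_jM/\Lambda.
$$

Multiply by $1/g_j-1/g_{j+1}$ and sum over $j$. The first terms telescope to $1$, and the second terms total at most $3kM/\Lambda$. ∎

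### A.4. Proofs of Theorem 2 and Corollary 1

*Necessity.* If $\phi$ is attainable, we may take $y(\mathcal D^j)\ge\phi(g_j)$ in (8). Summing by parts and letting $\Lambda\to\infty$ gives

$$
\sum_{j=1}^k\frac{\phi(g_j)-\phi(g_{j-1})}{g_j}\le1.\tag{9}
$$

For $T=2$, Problem A gives (5) for $g<1$, and the case $g=1$ is automatic. For $T\ge3$, Problem B gives (9) for every partition. Monotone convergence along dyadic partitions yields (4).

*Sufficiency in (a).* Put $g_0=0$, $g_j=F(\tau_j)/F^*>0$ and $p_j=\{\phi(g_j)-\phi(g_{j-1})\}/g_j$. By (4), $\sum_jp_j\le1$. Using $U_1$, give a patient label $i$ with probability $p_i$, and no label with the remaining probability.

At budget $\tau_j$, patients with a label $i\le j$ follow $\pi^i$, and all others follow $\mathcal D^0$. This system is nested. Its risk is at most $\tau_j$, and its gain is $F^*\sum_{i\le j}p_ig_i=F^*\phi(g_j)$.

*Sufficiency in (b).* Condition (5) implies $\phi(g)\le g$. By convexity, $\phi(u)/u$ is nondecreasing in $u$, and $\{\phi(v)-\phi(u)\}/v$ is nondecreasing in $v>u$. Hence (5) gives

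$$
\phi(u)+\{1-\phi(u)/u\}v\ge\phi\{\max(u,v)\},\qquad u,v\in[0,1],\tag{10}
$$

with $0/0=0$.

Fix a baseline history $h$ and put $y^*(h)=V_1(h,0)$. Let $\ell_\pm(j)$ be the largest $i\in\{1,\dots,j\}$ with $\pi_1^i(h)=\pm1$, or $0$ if there is none. Set $\pi^0=\mathcal D^0$ and

$$
u_j=y_1^{\ell_+(j)}(h)/y^*(h),\qquad v_j=y_1^{\ell_-(j)}(h)/y^*(h).
$$

By Lemma 1, both sequences are nondecreasing in $[0,1]$, and $\max(u_j,v_j)=y_1^j(h)/y^*(h)$. Neither depends on $U_1$.

At budget $\tau_j$, give $A_1=+1$ exactly when $U_1<\phi(u_j)/u_j$. After $A_1=\pm1$, use the second-stage rule of $\pi^{\ell_\pm(j)}$. The first stage is nested because $\phi(u_j)/u_j$ is nondecreasing, and the second is nested by Lemma 1. Each patient follows some $\pi^i$ with $i\le j$, chosen at baseline, so Lemma 1 also gives feasibility.

By (10) and Jensen's inequality under the density $y^*/F^*$,

$$
y(\mathcal D^j)\ge E\big[y^*(H_1)\,\phi\{y_1^j(H_1)/y^*(H_1)\}\big]\ge F^*\phi\{F(\tau_j)/F^*\}.\qquad∎
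$$

*Proof of Corollary 1.* For $T=1$, the regimens of Lemma 1 are nested.

The profile $\phi(g)=\theta g$ satisfies (5) exactly when $\theta\le1/2$, and it satisfies (4) only when $\theta=0$. The profile $\phi(g)=(g-\epsilon)_+$ satisfies (5) exactly when $\epsilon\ge1/4$, and it satisfies (4) exactly when $\epsilon\ge1/e$. For this profile the necessity argument needs only points $g_1,\dots,g_k\ge\epsilon$, so it also applies to the guarantee without the positive part.

For lists of length $J$, the labeling construction with $p_i=1/J$ gives $\theta=1/J$. Conversely, for $J\ge2$ take $k=J$ and $g_j=M^{j-k}$ for $j\ge1$. If $y(\mathcal D^j)\ge\theta g_j$ for all $j$, then (8) gives

$$
\theta\{1+(k-1)(1-1/M)\}\le1+3kM/\Lambda.\tag{11}
$$

Let $\Lambda\to\infty$ and then $M\to\infty$. ∎

### A.5. Proof of Theorem 3

*Part (a).* Rescale the risk so that $\min_t\inf_h\delta_t(h)=1$. Then $r_t^i(h)\in[1,k^k]$ whenever $\pi_t^i(h)=+1$. Using $U_1$, draw $N$ uniformly from $\{1,\dots,k\}$ and put $q=k^N$. At a history with no earlier aggressive treatment, define

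$$
v_t(h)=\max\{y_t^i(h):\pi_t^i(h)=+1,\ r_t^i(h)\le q\},
$$

with $v_t(h)=-1$ if the set is empty. To *start* at $h$ means to follow, from then on, the regimen with the smallest maximizing index. This yields gain $v_t(h)$ at risk at most $q$.

For a stopping time $\sigma\in\{1,\dots,T,\infty\}$ of the untreated history process, put

$$
\tilde y(\sigma)=E[v_\sigma(H_\sigma)\mathbb I(\sigma\le T)],\qquad\tilde r(\sigma)=E[q\,\mathbb I(\sigma\le T)].
$$

We first find a good stopping time for each budget. Let $\nu$ be the first stage at which $\pi^j$ treats. Set $\sigma_j=\nu$ if $\nu\le T$ and $N$ is the smallest positive integer with $r_\nu^j(H_\nu)\le k^N$. Otherwise set $\sigma_j=\infty$. When $\sigma_j$ is finite, $v_\nu\ge y_\nu^j$ and $q\le kr_\nu^j$. Since $N$ is independent of the trajectory under $\pi^j$,

$$
\tilde y(\sigma_j)\ge F(\tau_j)/k,\qquad\tilde r(\sigma_j)\le r(\pi^j)\le\tau_j.\tag{12}
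$$

We next show that the stopping problem has nested optimal solutions. For $\kappa\ge0$, maximizing $\tilde y-\kappa\tilde r$ is equivalent to the problem that pays $v_t$ on stopping and $\kappa q$ on never stopping. Its continuation value $C_t(h,\kappa)$ is at least $\kappa q$ and is nondecreasing in $\kappa$. It is optimal to stop on first entering

$$
B^\kappa=\{(t,h):v_t(h)>C_t(h,\kappa)\}.
$$

These sets shrink as $\kappa$ grows, are empty for large $\kappa$, and exclude histories with $v_t=-1$. We identify each set with its first entrance time. By bounded convergence, the limits $B^{\kappa+}=\bigcup_{\kappa'>\kappa}B^{\kappa'}$ and, for $\kappa>0$, $B^{\kappa-}=\bigcap_{0\le\kappa'<\kappa}B^{\kappa'}$ are also optimal at $\kappa$.

Let $\kappa_j=\inf\{\kappa>0:\tilde r(B^\kappa)\le\tau_j\}$. If $\kappa_j=0$, use $B^{0+}$. Otherwise $\tilde r(B^{\kappa_j+})\le\tau_j\le\tilde r(B^{\kappa_j-})$. In that case use $B^{\kappa_j-}$ when $U_2<\eta_j$ and $B^{\kappa_j+}$ otherwise, with $\eta_j$ chosen so that $\tilde r=\tau_j$.

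The chosen sets increase with $j$ and have $\tilde r\le\tau_j$. Weak duality and (12) give $\tilde y\ge F(\tau_j)/k$. Let $\mathcal D^j$ start on first entering the $j$th set. Its rules after the first aggressive treatment do not depend on $j$, and we set them to $-1$ wherever no start was defined. The system is nested and feasible, and it has the required gain.

*Parts (b) and (c).* The smallest $k$ with $k^k\ge x$ is $(1+o(1))\log x/\log\log x$. Since equal risks give $\rho=T$, part (a) yields both guarantees.

For the converse, take $M=\lceil\log k\rceil$, $\Lambda=kM^2$ and $g_j=M^{j-k}$ for $j\ge1$. Inequality (11) holds in Problems B and C and gives $\theta\le(1+o(1))/k$.

Problem B has $\rho=T-1+k\Lambda^k$, where $T$ is fixed. Problem C has equal risks and needs only $k+\Lambda^k$ stages. The logarithm of each of these quantities is $(1+o(1))k\log k$. Taking the largest $k$ allowed by $x$, respectively by $T$, completes the proof. ∎
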